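\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Sample-efficient two-copy Pauli shadow tomography\\ needs quadratic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-copy measurements can estimate all Pauli expectation values of an $n$-qubit state to constant accuracy from $O(n)$ copies. Chen, Gong, and Zhang showed that $\Omega(2^{n/2})$ copies are needed if the measurements are fixed in advance. We ask how much classical information must flow back to the apparatus to avoid the exponential cost.

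Say that a protocol uses $b$ bits of feedback if, given its random seed, it can perform at most $2^b$ different sequences of measurements. We show that any two-copy protocol with error below $1/2$ and $b$ bits of feedback, in any number of rounds, needs $2^{n-O(\sqrt{b+1})}$ copies. Thus $o(n^2)$ bits leave the exponent where it is for nonadaptive single-copy measurements, whereas $O(n^2)$ bits reduce the number of copies to $O(n)$. For error $2^{-n/448}\le\epsilon\le 1/2$, two-copy protocols with at most $2^{n/2}$ copies need $\Omega(n^2/\epsilon+n/\epsilon^2)$ bits, and $O(n^2/\epsilon^2)$ bits suffice.
\end{abstract}

\section{Introduction}

An adaptive quantum experiment contains a classical loop. The apparatus reports its outcomes to a computer, and the computer tells the apparatus what to measure next. Chen, Gong, and Zhang~\cite{CGZ} proved that removing this loop can cost exponentially many samples, and asked for finer tradeoffs between adaptivity and sample complexity.

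Several more separations are now known. They concern structured families of states~\cite{Goldar1,Goldar2}, stabilizer learning from single copies~\cite{Bittel}, short lists of Pauli observables~\cite{Li}, and rounds of single-qubit measurements on one copy~\cite{Rounds}. These results compare adaptive protocols with nonadaptive ones, or they count rounds. For the task in~\cite{CGZ} one round already suffices, so counting rounds says nothing further. That round, however, carries a long message. This leads to our question:
\begin{center}
\emph{How many bits must be sent back to the apparatus for shadow tomography to be sample-efficient?}
\end{center}

We determine the answer up to a constant factor for two-copy measurements at constant accuracy. The task is the following, with $\cP_n=\{I,X,Y,Z\}^{\otimes n}$.

\begin{problem}[Pauli shadow tomography]\label{prob}
From copies of an unknown $n$-qubit state $\sigma$, output estimates of $\tr(P\sigma)$ for all $P\in\cP_n$. With probability at least $2/3$, every estimate must have error less than $\epsilon$.
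\end{problem}

\noindent Take $\epsilon$ constant for the moment. Single-copy measurements need $\Omega(2^n)$ copies even with adaptivity~\cite{CCHL}. Measuring in $2^n+1$ mutually unbiased stabilizer bases~\cite{BBRV} solves the problem nonadaptively with $O(n2^n)$ copies. Bell measurements on $O(n)$ pairs reveal all the magnitudes $|\tr(P\sigma)|$~\cite{HKP}, and the protocols of~\cite{CGY,KGKB} use these to design a second measurement that reveals the signs. The lower bound in~\cite{CGZ} shows that nonadaptive two-copy protocols need $\Omega(2^{n/2})$ copies, even for $\epsilon=1$.

We interpolate between the adaptive and nonadaptive models as follows.

\begin{definition}[Feedback]\label{def}
A \emph{$k$-copy protocol} performs a sequence of finite-outcome POVMs, each on at most $k$ fresh copies, and keeps no quantum information between them. Each POVM may depend arbitrarily on a random seed and on all earlier outcomes. The \emph{schedule} of a run is the sequence of POVMs performed. The protocol uses \emph{$b$ bits of feedback} if, for every value of the seed, at most $2^b$ different schedules can occur.
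\end{definition}

\noindent The case $b=0$ is the nonadaptive model. The definition covers any experiment in which a computer sees all the outcomes and steers the apparatus with $b$ bits in total, sent at prearranged times. The number of rounds, the shared randomness, and the computer's time and memory are unrestricted.

One can remove the feedback by running all $2^b$ schedules, so~\cite{CGZ} implies $b\ge n/2-\log T-O(1)$ for a two-copy protocol with $T$ copies. Their hard states $(I\pm P)/2^n$ cannot give more than a linear bound, since $2n$ bits suffice to name $P$. The true requirement is quadratic.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2]$. Any two-copy protocol for Problem~\ref{prob} with $b$ bits of feedback needs
\[
2^{\,n-O(\sqrt{b+1})}
\]
copies. In particular, it needs $2^{n-o(n)}$ copies if $b=o(n^2)$. With $O(n^2)$ bits of feedback in a single round, $O(n)$ copies suffice.
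\end{theorem}

\noindent At this accuracy, the separation of~\cite{CGZ} therefore improves in two directions at once. The exponent rises from $n/2$ to $n-o(n)$, and the permitted feedback rises from none to $o(n^2)$ bits. Both are as large as possible. The entire measurement record of the $O(n)$-copy protocols has only $O(n^2)$ bits. So the feedback cannot be made shorter than that record by more than a constant factor, even with $2^{0.99n}$ copies available. We know of no earlier superlinear bound on feedback for this task. The quantity differs from the quadratic memory in Raz's theorem on parity learning~\cite{Raz}, since our computer may store everything it sees.

Theorem~\ref{thm:main} is a special case of the next statement, which also covers small errors and larger measurements. Logarithms are to base two.

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/2$, $k\ge1$, and $\Delta\ge112\,k\log(1/\epsilon)$. Any $k$-copy protocol for Problem~\ref{prob} that uses at most $2^{n-\Delta}$ copies needs
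\[
b\ \ge\ c\left(\frac{\Delta^2}{k\epsilon}+\frac{\Delta}{\epsilon^2}\right)
\]
bits of feedback. Conversely, there is a two-copy protocol that uses $O(n/\epsilon^4)$ copies and one message of $O(n^2/\epsilon^2)$ bits.
\end{theorem}

\noindent For $k=2$ and $\Delta=n/2$, the lower bound is $\Omega(n^2/\epsilon+n/\epsilon^2)$ whenever $2^{-n/448}\le\epsilon\le1/2$. This matches the upper bound within a factor $O(\min\{n,1/\epsilon\})$. Remark~\ref{rem:one} treats the accuracy $\epsilon=1$ of~\cite{CGZ}. The upper bound combines known ingredients~\cite{CGY,KGKB,ACHKN}, and our contribution is the lower bound.

As in~\cite{CGZ}, the proof hides signs that Bell measurements cannot see. We hide many signs on random Pauli strings and show that each costs $\Omega(\Delta)$ bits. The costs cannot be added one sign at a time. A single product of the hidden strings may depend on all the signs. Also, once the apparatus knows one string $Q$, it can jointly measure $P\otimes PQ$ for every $P$ that commutes with $Q$. We instead track the \emph{span} of the parities of signs that a schedule can detect. For a fixed schedule, each added dimension costs a factor $2^{-\Omega(\Delta)}$ in probability over the hidden strings. This is small enough for a union bound over all schedules.

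\section{Proof of the main result}

\subsection{Preliminaries}

Let $d=2^n$. Label the Pauli strings as $P_v$ for $v\in V=\F^{2n}$, so that $P_vP_{v'}$ is proportional to $P_{v+v'}$ and
\[
P_vP_{v'}=(-1)^{[v,v']}P_{v'}P_v ,
\]
where $[\cdot,\cdot]$ is the standard nondegenerate symplectic form. We identify a tuple $G=(g_1,\dots,g_K)\in V^K$ with the linear map $u\mapsto Gu=\sum_iu_ig_i$ from $\F^K$ to $V$. For a subspace $Y\subseteq\F^K$, we write $Y^\perp$ for its annihilator under the dot product.

After discarding zero elements, a POVM on $k$ copies has the form $\cM=\{d^kw_x\phi_x\}_x$. Here each $\phi_x$ is a density matrix, $w_x>0$, and $\sum_xw_x=1$.

We use the following uncertainty relation. It is a spectral form of the Lov\'asz theta bound of~\cite{HO,dGHG}, and we include its short proof.

\begin{lemma}\label{lem:unc}
Let $Q_1,\dots,Q_m$ be Pauli strings, and define the sign matrix $C$ by $Q_iQ_j=C_{ij}Q_jQ_i$. Then $\sum_i\tr(\phi Q_i)^2\le\|C\|$ for every state $\phi$, where $\|\cdot\|$ is the operator norm.
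\end{lemma}

\begin{proof}
Put $\alpha_i=\tr(\phi Q_i)$ and $R=\sum_i\alpha_iQ_i$. Since $\|C\|I-C$ is positive semidefinite,
\[
R^2=\sum_{i,j}\alpha_i\alpha_jQ_jQ_i=\sum_{i,j}C_{ij}(\alpha_iQ_i)(\alpha_jQ_j)\preceq\|C\|\,\|\alpha\|_2^2\,I .
\]
Hence $\|\alpha\|_2^4=\tr(\phi R)^2\le\tr(\phi R^2)\le\|C\|\,\|\alpha\|_2^2$.
\end{proof}

\subsection{The hard instances}\label{sec:instances}

Fix $\epsilon,k,\Delta$ as in Theorem~\ref{thm:general}. We have $\Delta\ge112k$, and we may assume $\Delta\le n$.

A \emph{sign family} consists of an integer $K\ge4$, a set $S\subseteq\F^K$ that contains zero and the unit vectors, a set $\cG\subseteq V^K$, and states $\sigma_{G,s}$ for $G\in\cG$ and $s\in\F^K$. We require three properties.
\begin{enumerate}
\item[(i)] There are coefficients $c_u(G)\in[-1,1]$, independent of $s$, such that
\[
\sigma_{G,s}=\frac1d\sum_{u\in S}c_u(G)\,(-1)^{s\cdot u}\,P_{Gu}.
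\]
\item[(ii)] $\sigma_{G,s}\succeq I/(2d)$, and $(-1)^{s_i}\tr(P_{g_i}\sigma_{G,s})\ge\epsilon$ for every $i$.
\item[(iii)] $14k\log|S|\le\Delta$.
\end{enumerate}

\begin{proposition}\label{prop}
Suppose there is a sign family in which $\cG$ contains at least a $2^{-\lambda}$ fraction of $V^K$. Then any $k$-copy protocol for Problem~\ref{prob} with at most $2^{n-\Delta}$ copies needs $b\ge\Delta K/4-\lambda-2$ bits of feedback.
\end{proposition}

We prove this in Section~\ref{sec:lower}. First we apply it to two families. In both, $G$ is injective on $S$, so the Pauli strings in (i) are distinct and their expectation values are the displayed coefficients.

\paragraph{A mixture of stabilizer codes.}
Let $L=\lfloor1/(2\epsilon)\rfloor$, $r=\lfloor\Delta/(28k)\rfloor\ge4$, and $K=Lr$. Split $\{1,\dots,K\}$ into blocks $B_1,\dots,B_L$ of size $r$. Let $S$ consist of the vectors supported within one block. Then $\log|S|\le r+\log L\le\Delta/(14k)$, which is (iii).

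Let $\cG$ consist of the $G$ that are injective on $S$ and satisfy $[g_i,g_j]=0$ whenever $i,j$ lie in the same block. Define
\[
\sigma_{G,s}=\frac{I}{2d}+\frac1{2Ld}\sum_{\ell=1}^L\ \prod_{i\in B_\ell}\bigl(I+(-1)^{s_i}P_{g_i}\bigr).
\]
Each product is positive semidefinite and has trace $d$. Expanding gives (i), with $c_0=1$ and $c_u=\pm1/(2L)$ for $u\ne0$. On unit vectors $c_u=1/(2L)\ge\epsilon$, which gives (ii).

To count $\cG$, choose the $g_i$ in order. Commutation imposes at most $r-1$ homogeneous linear conditions on $g_i$. Injectivity excludes at most $|S|^2$ values, namely the sums $Gu+Gu'$ with $u,u'\in S$ supported on earlier indices. By (iii), at least $2^{2n-r+1}-|S|^2\ge2^{2n-r}$ choices remain. So we may take $\lambda=rK$. Proposition~\ref{prop} gives
\begin{equation}\label{eq:first}
b\ \ge\ K\Bigl(\frac\Delta4-r\Bigr)-2\ \ge\ \frac{K\Delta}{6}\ \ge\ \frac{\Delta^2}{1344\,k\epsilon},
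\end{equation}
where the second step uses $r\le\Delta/28$ and $K\Delta\ge448$, and the third uses $L\ge1/(4\epsilon)$ and $r\ge\Delta/(56k)$.

\paragraph{Unconstrained Pauli strings.}
Suppose $\epsilon\le1/4$, and let $K=\lfloor1/(4\epsilon^2)\rfloor\ge4$. Let $S$ consist of the vectors of Hamming weight at most two. Then $|S|\le K^2\le\epsilon^{-4}$, which gives (iii). Let $\cG$ consist of all $G$ that are injective on $S$. A uniform $G$ fails to be injective with probability at most $|S|^24^{-n}\le1/2$, so we may take $\lambda=1$. Define
\[
\sigma_{G,s}=\frac I{2d}+\frac{(I+H)^2}{4d},\qquad H=\frac1{\sqrt K}\sum_{i=1}^K(-1)^{s_i}P_{g_i}.
\]
Expanding gives (i) and (ii). Indeed $c_0=1$, the unit vectors have coefficient $1/(2\sqrt K)\ge\epsilon$, and the vectors of weight two have coefficient $0$ or $\pm1/(2K)$. Proposition~\ref{prop} gives
\begin{equation}\label{eq:second}
b\ \ge\ \frac{\Delta K}4-3\ \ge\ \frac{\Delta}{40\,\epsilon^2}.
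\end{equation}

If $\epsilon>1/4$, then $\Delta/\epsilon^2\le\Delta^2/(k\epsilon)$. So \eqref{eq:first} and \eqref{eq:second} prove the lower bound in Theorem~\ref{thm:general} for all $\epsilon\le1/2$. Taking $k=2$ and $\epsilon=1/2$ in \eqref{eq:first}, a protocol with $T$ copies satisfies
\[
n-\log T\le\max\bigl\{224,\sqrt{1344\,b}\bigr\}.
\]
This is the lower bound in Theorem~\ref{thm:main}, since a smaller $\epsilon$ only makes the problem harder.

\subsection{Proof of the feedback lower bound}\label{sec:lower}

We now prove Proposition~\ref{prop}. Consider the following task. Draw $G\in\cG$ and $s\in\F^K$ uniformly, and run the protocol on $\sigma_{G,s}$. Then reveal $G$ and ask for $s$. By (ii), a protocol for Problem~\ref{prob} solves this task with probability at least $2/3$.

By averaging we can fix the seed. We pad every schedule to exactly $T\le2^{n-\Delta}$ measurements and let each act on exactly $k$ copies, ignoring any it does not need. There are still at most $2^b$ schedules.

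A \emph{pattern} is a tuple $U=(u_1,\dots,u_k)\in S^k$, and its \emph{parity} is $\bar U=u_1+\dots+u_k\in\F^K$. There are $N=|S|^k\ge5^k$ patterns. Write $P_{GU}=P_{Gu_1}\otimes\dots\otimes P_{Gu_k}$. By (i), measuring $\sigma_{G,s}^{\otimes k}$ with $\cM$ gives outcome $x$ with probability
\begin{equation}\label{eq:expand}
p(x\mid s)=w_x\sum_Uc_U(G)\,(-1)^{s\cdot\bar U}\tr(\phi_xP_{GU}),\qquad c_U=\prod_{l=1}^kc_{u_l}\in[-1,1].
\end{equation}
For every $G\in V^K$, including those outside $\cG$, define
\[
a(\cM,G,U)=\sum_xw_x\tr(\phi_xP_{GU})^2,\qquad\theta=\frac1{50\cdot2^kN^2}.
\]
Given a schedule $\mathbf M=(\cM_1,\dots,\cM_T)$, call $U$ \emph{heavy} for $G$ if $\sum_ta(\cM_t,G,U)>\theta$. Let $W(\mathbf M,G)\subseteq\F^K$ be the span of the parities of the heavy patterns.

We first show that a run learns little about $s$ beyond the parities in $W$.

\begin{lemma}\label{lem:blind}
Fix $G\in\cG$, and suppose that $\dim W(\mathbf M,G)<K/2$ for every schedule $\mathbf M$ of the protocol. Then a uniform $s$ is recovered with probability at most $0.35$.
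\end{lemma}

\begin{proof}
The outcomes before step $t$ determine $\cM_1,\dots,\cM_t$. Let $W_t$ be the span of the parities of the patterns with $\sum_{t'\le t}a(\cM_{t'},G,U)>\theta$. Then $W_1\subseteq\dots\subseteq W_T=W(\mathbf M,G)$, where $\mathbf M$ is the schedule of the run.

Let $p_t(x\mid s)$ be the outcome distribution at step $t$, given the earlier outcomes. Define an auxiliary experiment in which the same protocol receives an outcome drawn from
\[
\tilde p_t(x\mid s)=\mathbb E_{z\in W_t^\perp}\;p_t(x\mid s+z).
\]
This average retains exactly the terms of \eqref{eq:expand} with $\bar U\in W_t$. By (ii), $\tilde p_t(x\mid s)\ge2^{-k}w_x$. Therefore
\[
\chi^2(p_t\,\|\,\tilde p_t)\le2^k\sum_xw_x\Bigl(\sum_{U:\,\bar U\notin W_t}|\tr(\phi_xP_{GU})|\Bigr)^2\le2^kN\sum_{U:\,\bar U\notin W_t}a(\cM_t,G,U),
\]
where the second step is Cauchy--Schwarz.

For each $U$, the steps $t$ with $\bar U\notin W_t$ form an initial segment. The sum of $a(\cM_t,G,U)$ over this segment is at most $\theta$, by the definition of $W_t$ at its last step. Hence, along every sequence of outcomes,
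\[
\sum_t\chi^2(p_t\,\|\,\tilde p_t)\le2^kN^2\theta=\frac1{50}.
\]
Relative entropy in nats is at most $\chi^2$. By the chain rule and Pinsker's inequality, the transcripts of the two experiments are within total variation distance $0.1$, for every $s$.

In the auxiliary experiment a transcript has probability $\prod_t\tilde p_t(x_t\mid s)$. This is unchanged when $s$ is shifted by an element of $W_T^\perp$, where $W_T$ is the subspace determined by that transcript. Every sequence of outcomes can occur on the maximally mixed state, so the transcript follows one of the protocol's schedules, and $\dim W_T<K/2$. The posterior of $s$ is thus constant on cosets of size greater than $2^{K/2}\ge4$. Any guess is correct with probability at most $1/4$ in the auxiliary experiment, and at most $0.35$ in the real one.
\end{proof}

It remains to show that a fixed schedule very rarely has a large span $W$. We will expose $G$ on a growing subspace, paying in probability for each exposed dimension. This is similar in spirit to presampling and density-restoring arguments~\cite{Unruh,GLMWZ}.

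The choice of what to expose matters. Suppose $u,u'$ are linearly independent. A schedule can make the pattern $(u,u',u')$ heavy for all values of $Gu'$ at once, by using a Bell measurement on the last two copies. We can then charge for $Gu$ but not for $Gu'$. The next lemma uses a bilinear form to select the directions that can be charged.

\begin{lemma}\label{lem:list}
Let $Y\subseteq\F^K$ be a subspace and $U$ a pattern with $\bar U\notin Y$. There is a subspace $Y'\supsetneq Y$, depending only on $Y$ and $U$, with the following property. Put $j=\dim Y'-\dim Y$. For every schedule and every linear map $\gamma:Y\to V$, the set
\[
\mathcal L(\gamma)=\bigl\{\,G|_{Y'}\ :\ G\in V^K,\ G|_Y=\gamma,\ U\text{ is heavy for }G\,\bigr\}
\]
has at most $2^{nj}\,T/\theta$ elements.
\end{lemma}

\begin{proof}
On $Y^\perp$ define the symmetric bilinear form
\[
\beta(z,z')=\sum_{l=1}^k(z\cdot u_l)(z'\cdot u_l).
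\]
Over $\F$ we have $\beta(z,z)=z\cdot\bar U$. Since $\bar U\notin Y$, this is nonzero for some $z\in Y^\perp$. So the radical $Z=\{z\in Y^\perp:\beta(z,\cdot)=0\}$ is a proper subspace of $Y^\perp$. Set $Y'=Z^\perp$. Then $Y'\supseteq Y$ and $j=\dim(Y^\perp/Z)\ge1$.

For linear maps $G,G':\F^K\to V$, put
\[
\langle G,G'\rangle=\sum_{l=1}^k[Gu_l,G'u_l].
\]
This form is alternating, and $P_{GU}P_{G'U}=(-1)^{\langle G,G'\rangle}P_{G'U}P_{GU}$.

Identify $v\otimes z$ with the map $u\mapsto(z\cdot u)v$. The maps that vanish on $Y$ form the space $V\otimes Y^\perp$, and those that vanish on $Y'$ form $V\otimes Z$. For $z,z'\in Y^\perp$ we have
\[
\langle v\otimes z,\,v'\otimes z'\rangle=[v,v']\,\beta(z,z').
\]
A tensor product of nondegenerate forms is nondegenerate. Hence $\langle\cdot,\cdot\rangle$ descends to a nondegenerate form on $V\otimes(Y^\perp/Z)$, a space with $4^{nj}$ elements. The matrix $\bigl((-1)^{\langle D,D'\rangle}\bigr)_{D,D'}$ indexed by this space is a Hadamard matrix, so its norm is $2^{nj}$.

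For each element of $\mathcal L(\gamma)$, choose one map $G$ that witnesses its membership, and call the resulting set of maps $\mathcal R$. Fix any $G_0$ extending $\gamma$, and write each $G\in\mathcal R$ as $G_0+D$. The maps $D$ lie in $V\otimes Y^\perp$ and are distinct modulo $V\otimes Z$. Moreover,
\[
(-1)^{\langle G_0+D,\,G_0+D'\rangle}=(-1)^{\langle D,G_0\rangle}\,(-1)^{\langle D,D'\rangle}\,(-1)^{\langle G_0,D'\rangle}.
\]
Up to signs on its rows and columns, the sign matrix of $\{P_{GU}\}_{G\in\mathcal R}$ is therefore a submatrix of the Hadamard matrix. Lemma~\ref{lem:unc} gives $\sum_{G\in\mathcal R}\tr(\phi P_{GU})^2\le2^{nj}$ for every state $\phi$. Averaging over the outcomes of each measurement and summing over the schedule yields
\[
|\mathcal R|\,\theta\le\sum_{t=1}^T\sum_{G\in\mathcal R}a(\cM_t,G,U)\le2^{nj}\,T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
For every fixed schedule $\mathbf M$ and uniformly random $G\in V^K$,
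\[
\Pr\bigl[\dim W(\mathbf M,G)\ge K/2\bigr]\le2^{-\Delta K/4}.
\]
\end{lemma}

\begin{proof}
Suppose $\dim W(\mathbf M,G)\ge K/2$, and start with $Y_0=\{0\}$. While $\dim Y_{i-1}<K/2$, some heavy pattern $U_i$ has $\bar U_i\notin Y_{i-1}$. Let $Y_i$ be the subspace that Lemma~\ref{lem:list} assigns to $(Y_{i-1},U_i)$. The process stops after some number $m\ge1$ of steps. Its increments $j_i=\dim Y_i-\dim Y_{i-1}$ satisfy $\sum_ij_i\ge K/2$.

The subspaces are determined by the sequence $(U_1,\dots,U_m)$, so we take a union bound over these sequences. Fix one. If all its patterns are heavy, then for each $i$ the restriction $G|_{Y_i}$ belongs to the list $\mathcal L(G|_{Y_{i-1}})$ given by Lemma~\ref{lem:list} for $U_i$. This membership event depends only on $G|_{Y_i}$. Conditional on $G|_{Y_{i-1}}$, the restriction $G|_{Y_i}$ is uniform over $4^{nj_i}$ values. The conditional probability of the event is therefore at most
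\[
\frac{2^{-nj_i}\,T}{\theta}\ \le\ \frac{2^{-\Delta j_i}}{\theta}\ \le\ \frac{2^{-\Delta j_i/2}}{2N}.
\]
Here the first step uses $T\le2^{n-\Delta}$, $\Delta\le n$, and $j_i\ge1$. The second uses
\[
2N/\theta=100\cdot2^kN^3\le N^7\le2^{\Delta/2},
\]
which follows from $N\ge5^k$ and (iii).

Multiplying over $i$, the fixed sequence contributes at most $(2N)^{-m}2^{-\Delta K/4}$. There are at most $N^m$ sequences of length $m$, and $\sum_{m\ge1}2^{-m}=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Apply Lemma~\ref{lem:tail} to each of the at most $2^b$ schedules, and then condition on $G\in\cG$. The hypothesis of Lemma~\ref{lem:blind} fails with probability at most $2^{b+\lambda-\Delta K/4}$. Therefore
\[
\frac23\le2^{\,b+\lambda-\Delta K/4}+0.35 .
\]
The first term on the right must exceed $1/4$, so $b\ge\Delta K/4-\lambda-2$.
\end{proof}

\begin{remark}[Error less than $1$]\label{rem:one}
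For $\epsilon=1$, the bound $b=\Omega(\Delta^2/k)$ holds when $\Delta\ge112k$ and $T^2\le2^{n-\Delta}$. Use the first family with $L=1$ and without the maximally mixed component, so that $\sigma_{G,s}=d^{-1}\prod_i(I+(-1)^{s_i}P_{g_i})$. Replace the heaviness threshold by $\theta/T$. Lemmas~\ref{lem:list} and~\ref{lem:tail} then hold with $T^2$ in place of $T$.

The condition $\sigma_{G,s}\succeq I/(2d)$ was used only for the $\chi^2$ estimate in Lemma~\ref{lem:blind}. In its place, two applications of Cauchy--Schwarz give, along every sequence of outcomes,
\[
\sum_t\mathrm{TV}(p_t,\tilde p_t)\le\frac12\sum_U\ \sum_{t:\,\bar U\notin W_t}\sqrt{a(\cM_t,G,U)}\le\frac N2\sqrt\theta\le0.1 .
\]
Coupling the experiments step by step gives the same bound on the distance between transcripts. Thus, at the accuracy of~\cite{CGZ}, two-copy protocols with at most $2^{0.49n}$ copies also need $\Omega(n^2)$ bits of feedback.
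\end{remark}

\subsection{Proof of the upper bound}

We use the mimicking-state protocol of~\cite{CGY,KGKB} and count the bits needed to describe the mimicking state. The description comes from matrix multiplicative weights, as in~\cite{ACHKN,KGKB}.

A Bell measurement measures all the operators $P\otimes P$ at once. By Hoeffding's inequality and a union bound, $O(n/\epsilon^4)$ Bell measurements on $\sigma\otimes\tau$ estimate all the products $\tr(P\sigma)\tr(P\tau)$ within $\epsilon^2/16$, with probability at least $5/6$. First do this with $\tau=\sigma$. Taking square roots gives numbers $y_P\ge0$ within $\epsilon/4$ of $|\tr(P\sigma)|$.

Let $B=\{P:y_P\ge3\epsilon/4\}$. The computer searches for a state $\tau$ with $|\tr(P\tau)|\ge\epsilon/2$ for all $P\in B$. If the first stage succeeded, such a state exists, because $\sigma$ is one. If there is none, the computer sends an empty message.

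To compress $\tau$, put $\eta=\epsilon/4$ and $\tau_H=e^H/\tr e^H$, starting from $H=0$. While some $Q\in\pm\cP_n$ has $\tr(Q\tau)-\tr(Q\tau_H)>\eta$, replace $H$ by $H+\eta Q$. The Golden--Thompson inequality and Hoeffding's lemma give
\[
\ln\tr e^{H+\eta Q}\le\ln\tr e^H+\eta\tr(Q\tau_H)+\eta^2/2 .
\]
Each step therefore lowers the relative entropy $D(\tau\|\tau_H)$ by at least $\eta^2/2$. Its initial value is at most $n\ln2$, so there are $O(n/\epsilon^2)$ steps. The computer sends the list of signed strings $Q$, which takes $O(n^2/\epsilon^2)$ bits.

The apparatus prepares $\tau_H$ and performs $O(n/\epsilon^4)$ Bell measurements on $\sigma\otimes\tau_H$. For $P\in B$ we have $|\tr(P\sigma)\tr(P\tau_H)|\ge\epsilon^2/8$, and $\tr(P\tau_H)$ is known. So these measurements determine the sign of $\tr(P\sigma)$. Output $y_P$ with this sign for $P\in B$, and output zero otherwise. With probability at least $2/3$, all errors are less than $\epsilon$. This completes the proofs of Theorems~\ref{thm:general} and~\ref{thm:main}.

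\section{Discussion}

At fixed accuracy $\epsilon\le1/2$, the feedback needed for sample-efficient two-copy Pauli shadow tomography is $\Theta(n^2)$ bits. Three quantitative questions remain open. For small $\epsilon$, our bounds $\Omega(n^2/\epsilon+n/\epsilon^2)$ and $O(n^2/\epsilon^2)$ do not match. For $k$-copy measurements, the factor $1/k$ comes from counting all $|S|^k$ patterns, and we do not know whether $\Omega(n^2)$ bits are needed for every $k=o(n)$. Finally, for $b=o(n^2)$ we do not know whether the saving $O(\sqrt b)$ in the exponent can be achieved.

The argument also depends on the feedback being classical. In the first family with $L=1$, a computer that knows $G$ could send an $n$-qubit state stabilized by all the $P_{g_i}$. One Bell measurement against this state returns all the signs with probability at least $1/2$, so $O(n)$ qubits suffice for this family. Can $o(n^2)$ qubits of quantum feedback make Pauli shadow tomography sample-efficient for all states?

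\end{document}
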